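\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}

\title{The Compression Law of Kolmogorov-Arnold Networks:\\ Sharp Knot Bounds at Every Size, Depth and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kolmogorov-Arnold Network (KAN) stores a spline on every edge, and compressing it means reproducing its output with fewer knots. We determine, up to logarithmic factors, the worst-case uniform error of compressing a KAN with $E$ edges to $K$ knots. The result covers all large $E$ and $K$, every fixed depth $L\ge2$ and every input dimension $d$, for networks whose edge functions have $s$ derivatives with bounded total norm at each node. For $E\le K^{1-1/d}$ the error is $E^{-1/2}(E/K)^s$, a factor $\sqrt E$ below what edge-by-edge error budgets guarantee. Beyond this point it stops growing with $E$. If $d<2s$ it never grows again. If $d\ge2s$, each layer after the second produces one further rise, beginning at an explicit critical network size, so the error exponent forms a staircase. A randomized polynomial-time algorithm attains the bound while keeping the depth and the spline degree. The matching lower bound holds against all spline networks of fixed depth, with free knots and unbounded coefficients.
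\end{abstract}

\section{Introduction}

Kolmogorov-Arnold Networks \cite{liu}, named after the superposition theorem \cite{kolmogorov}, put learnable splines on their edges and add the results at their nodes. Their storage cost is proportional to their total number of knots. Zhang \cite{zhang} accordingly formulated KAN compression as the task of minimizing that number subject to a uniform error bound. His PolyKAN algorithm divides the tolerance among the edges and merges polynomial pieces on each edge separately. He left open the design of better algorithms and the question of information-theoretic lower bounds.

Both questions concern one quantity: how much accuracy must be lost when a network with $E$ edges is reduced to $K$ knots? Giving each edge $K/E$ knots yields error $O((E/K)^s)$ when the edges have $s$ bounded derivatives. This bound ignores cancellation between edges and becomes useless as $E$ approaches $K$. At the other extreme, the theory of infinitely wide networks discards $E$ altogether, and the sharp rates it has produced are for one hidden layer. A network presented for compression is finite and usually deep, and neither theory gives the answer for it.

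This paper gives the answer (Theorem~\ref{thm:main}), in three parts. First, we describe the optimal error as $K^{-\rho_L(\theta)}$, where $K^\theta$ is the number of knots available per original edge and $\rho_L$ is an explicit piecewise linear function. Second, we construct networks that cannot be compressed below this error. They store information in the phases of oscillating edge functions, and the construction can be repeated once per layer. Third, we give an algorithm that meets the bound. It compresses every edge coarsely, refines a random sample of edges together with the subnetworks that feed them, and corrects the remaining smooth error with a two-layer network.

The result gives the exact worst-case cost of compressing edges separately, up to logarithms. It also identifies the network size at which each additional layer starts to make compression harder.

\section{Background and Related Work}

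\subsection{Kolmogorov-Arnold Networks and Spline Approximation}

Liu et al.\ \cite[Theorem 2.1]{liu} showed that a fixed smooth KAN is approximated at the univariate spline rate as its grids are refined, with a constant that depends on the network. Our question is how the best rate depends on the size of that network. Tankman \cite{tankman} studies spline approximation under layerwise Lipschitz budgets. Ni et al.\ \cite{ni} use VC dimension to bound from below the size of KANs that approximate Sobolev balls. From \cite{zhang} we take the error criterion and the knot count. We use none of its theorems.

\subsection{Compression of Wide Networks}

Maurey's sampling argument \cite{pisier} gives the rate $n^{-1/2}$ for $n$-term approximation of convex combinations. Makovoz \cite{makovoz} improved it by sampling only a remainder. For shallow $\mathrm{ReLU}^{s-1}$ networks of bounded variation norm the sharp exponent is $\frac12+\frac{2s-1}{2d}$, by Siegel and Xu \cite{siegelxu} in $L^2$ and Siegel \cite{siegel} in the uniform norm. These are the closest sharp results, and their exponent is the height of the first plateau of our staircase.

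For ReLU networks with $L$ hidden layers, E and Wojtowytsch \cite{ew} obtain $L^2$ error $O(m^{-1/2})$ with widths $m,m^2,\dots,m^L$. Nakhleh and Nowak \cite{nn} bound the entropy of deep variation classes, with a lower bound inherited from the shallow case. Wang, Wang and Ziyin \cite{wwz} study width-independent compression in an analytic setting. These works treat prescribed activations, and do not give a sharp tradeoff between original size, compressed size and error.

\subsection{Multilevel Sampling and Counting}

Our algorithm uses the telescoping idea of multilevel Monte Carlo \cite{heinrich,giles}. Daniely and Granot \cite{dg} used randomized unbiased descriptions of networks to bound sample complexity. Our lower bound ends with the layer-by-layer count of sign patterns due to Bartlett, Maiorov and Meir \cite{bmm}. Its first step rests on the familiar fact that about $\mu^{d-1}$ ridge directions resolve frequency $\mu$ \cite{petrushev}.

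\section{Characterization of the Optimal Error}

\subsection{Formal Problem Statement}

Fix integers $d\ge1$, $L\ge2$ and $p\ge s\ge1$, and a real number $B>0$. Constants $c,C>0$ depend only on these parameters and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. Let $\cX=[0,1]^d$, and let $\|f\|_j=\max_{|\beta|\le j}\|\partial^\beta f\|_{L^\infty}$ be the $W^{j,\infty}$ norm on the domain of $f$.

A KAN of depth $L$ is a layered graph with the $d$ inputs in layer $0$ and one output in layer $L$. Edges join consecutive layers, and need not all be present. Identifying a node with the function it computes, we have
\[
v=\sum_{e\to v}g_e(u_e),
\]
where $u_e$ is the tail of $e$ and $g_e$ is defined on a compact interval $I_e\supseteq u_e(\cX)$. In a \emph{spline KAN}, every $g_e$ is a continuous piecewise polynomial of degree at most $p$. As in \cite{zhang}, its knots include the two endpoints, so every edge that is present costs at least two knots.

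\begin{definition}[Stable KAN]
A KAN is \textbf{$B$-stable} if every $I_e$ has length at least $1$ and $\sum_{e\to v}\|g_e\|_s\le B$ at every node $v$.
\end{definition}

\begin{problem}[Worst-Case Compression]
Determine
\[
\epsilon_L(K,E)=\sup_{\cN}\ \inf_{\cN'}\ \sup_{x\in\cX}|\cN(x)-\cN'(x)|.
\]
Here $\cN$ ranges over $B$-stable spline KANs of depth $L$ with at most $E$ edges and any number of knots. The compression $\cN'$ ranges over all spline KANs of depth $L$ with at most $K$ knots, on any graph.
\end{problem}

\subsection{The Staircase}

Define a projective map and its orbit by
\[
T(\theta,r)=\Big(\frac{\theta}{dr},\ \frac12+\frac sd-\frac1{2dr}\Big),\qquad
(\theta_1,r_1)=(1,1),\qquad(\theta_{j+1},r_{j+1})=T(\theta_j,r_j).
\]
Thus $\theta_2=1/d$ and $r_2=\frac12+\frac{2s-1}{2d}$.

\begin{definition}[Compression Exponent]\label{def:rho}
For $\theta\in[0,1]$ let $\rho_2(\theta)=\frac12+(s-\frac12)\max\{\theta,1/d\}$. If $d<2s$, set $\rho_L=\rho_2$ for all $L$. If $d\ge2s$, let $\rho_L$ be the continuous function with
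\[
\rho_L=r_L\ \text{ on }[0,\theta_L],\qquad
\rho_L=r_j\ \text{ on }\Big[\frac{\theta_j}{2s-1},\theta_j\Big]\ \ (2\le j<L),\qquad
\rho_L(1)=s,
\]
that is affine on the gaps.
\end{definition}

These intervals are correctly ordered when $d\ge2s$. Indeed, the second coordinate of $T$ is strictly increasing in $r$ and is below $1$ at $r=1$. At $r_0=(2s-1)/d$ it exceeds $r_0$ by $(s-1)(\frac1{2s-1}-\frac1d)\ge0$. Hence $1=r_1>r_2>\dots>r_0$, and so $\theta_{j+1}<\theta_j/(2s-1)$. For example, when $s=2$ and $d=L=4$ the graph has the following vertices.
\begin{center}
\begin{tabular}{cccccccc}
\toprule
$\theta$&$0$&$1/48$&$1/42$&$1/14$&$1/12$&$1/4$&$1$\\
$\rho_4(\theta)$&$41/48$&$41/48$&$6/7$&$6/7$&$7/8$&$7/8$&$2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Compression Law]\label{thm:main}
There is a constant $C$ such that for all $K,E\ge C$,
\[
(\log K)^{-C}K^{-\rho_L(\theta)}\ \le\ \epsilon_L(K,E)\ \le\ (\log K)^{C}K^{-\rho_L(\theta)},
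\qquad \theta=\max\Big\{0,\,1-\frac{\log E}{\log K}\Big\}.
\]
\end{theorem}

The two inequalities are proved as Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\subsection{A Recursive Description}

Both proofs proceed layer by layer and use the following recursion. Fix a real $G\ge1$, which represents the number of knots per original edge. For $\nu\ge1$ and $n\ge G$ put $W_1(\nu)=\max\{\nu,G\}^{1/2-s}$, $D_1(n)=n^{-s}$, and
\begin{equation}\label{eq:rec}
W_{l+1}(\nu)=\max\Big\{W_l(\nu),\ \sup_{m\ge G}\sqrt m\,\nu^{-s}\min\{1,\nu D_l(m)\}\Big\},\qquad
D_{l+1}(n)=\frac{W_{l+1}(n^{1/d})}{\sqrt n}.
\end{equation}
For a node in layer $l$ that receives $n$ knots, $D_l(n)$ will be its error, and $W_l(\nu)/\sqrt n$ will bound the part of the error at frequencies above $\nu$.

\begin{lemma}[Solution of the Recursion]\label{lem:rec}
\leavevmode
\begin{enumerate}
\item[(a)] $W_l(\nu)$ is nonincreasing, $\nu^sW_l(\nu)$ is nondecreasing, $W_1\le W_l\le G^{1/2-s}$, and $W_2=W_1$.
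\item[(b)] Let $l\ge2$, $n\ge G$ and $\lambda=n^{1/d}$. If $\lambda\ge G$ and $D_l(\lambda)>1/\lambda$, there is $m>\lambda$ with
\[
D_l(m)=1/\lambda,\qquad D_{l+1}(n)=\lambda^{-s}\sqrt{m/n}.
\]
Otherwise $D_{l+1}(n)=D_2(n)$.
\item[(c)] For $l\ge2$, $n\ge G$ and $n>1$, we have $D_l(n)=n^{-\rho_l(\log G/\log n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every term in \eqref{eq:rec} has the two monotonicity properties. The term indexed by $m$ is at most $\sqrt m\,D_l(m)$, which is at most $G^{1/2-s}$ by induction. For $l=1$ this term is at most $\nu^{1/2-s}$ if $G\le m\le\nu$, and at most $m^{1/2-s}$ if $m\ge\max\{\nu,G\}$. Hence $W_2=W_1$.

(b) By (a), $D_l$ is continuous and $\sqrt m\,D_l(m)$ is nonincreasing. Since $D_1\le D_2\le\cdots$, the suprema in \eqref{eq:rec} increase with $l$, and
\[
W_{l+1}(\lambda)=\max\Big\{W_1(\lambda),\ \lambda^{-s}\sup_{m\ge G}\min\{\sqrt m,\ \lambda\sqrt m\,D_l(m)\}\Big\}.
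\]
If $\lambda<G$, then $W_1(\lambda)$ already equals the upper bound in (a). Let $\lambda\ge G$. The first entry of the minimum increases with $m$ and the second does not. If $D_l(\lambda)\le1/\lambda$, the minimum never exceeds $\sqrt\lambda$, so $W_{l+1}(\lambda)=W_1(\lambda)$. Otherwise the entries cross at some $m>\lambda$, and $W_{l+1}(\lambda)=\lambda^{-s}\sqrt m$.

(c) The case $l=2$ follows from $W_2=W_1$. Assume the claim for $l$ and put $\theta=\log G/\log n$. The first case of (b) occurs exactly when $\theta\le1/d$ and $\rho_l(d\theta)<1$. For $d<2s$ this never happens, because $\rho_2\ge1$. For $d\ge2s$ it happens exactly when $\theta<\theta_2/(2s-1)$, and outside this range $\rho_{l+1}=\rho_2$, as required.

Inside the range, let $\theta^*=\log G/\log m$ and $r^*=\rho_l(\theta^*)$. Then $m^{r^*}=\lambda$, so $r^*<1$ and $\log m=\log n/(dr^*)$. By (b),
\[
\big(\theta,\,-\log D_{l+1}(n)/\log n\big)=T(\theta^*,r^*).
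\]
On the half-plane $r>0$ the map $T$ takes segments to segments. Comparing vertices in Definition~\ref{def:rho}, it takes the graph of $\rho_l$ over $[0,\theta_1/(2s-1)]$ to the graph of $\rho_{l+1}$ over $[0,\theta_2/(2s-1)]$.
\end{proof}

By (c), $\log D_L(n)$ is a continuous piecewise linear function of $(\log n,\log G)$ with finitely many pieces. Changing $n$ and $G$ by powers of $\log n$ therefore changes $D_L(n)$ by at most a power of $\log n$.

\subsection{Standard Tools}

We use three standard facts.

\emph{Quasi-interpolation} \cite{ls,schumaker}. For each $\nu\in\{1,2,4,\dots\}$, in one or in $d$ variables, there is a linear operator $Q_\nu$ into the tensor-product splines of degree $p$ with simple knots on $\nu^{-1}\Z$. Each B-spline coefficient of $Q_\nu f$ is the same finite combination of values of $f$ at nearby points. For bounded continuous $f$,
\begin{equation}\label{eq:Q}
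[f]_\nu:=\|f-Q_\nu f\|_0+\nu^{-s}\|Q_\nu f\|_s\le C\nu^{-j}\|f\|_j\qquad(0\le j\le s).
\end{equation}
The B-spline coefficients of any such spline are at most $C$ times its uniform norm.

\emph{Products and compositions} \cite[Appendix A]{hormander}. For $1\le j\le s$,
\begin{equation}\label{eq:calc}
\|fg\|_s\le C(\|f\|_s\|g\|_0+\|f\|_0\|g\|_s),\qquad
\|g\circ f\|_j\le C\|g\|_j(1+\|f\|_j)^j.
\end{equation}

\emph{Extension.} A function on an interval of length at least $1$ extends to $\R$ with $\|\cdot\|_s$ increased by a factor of at most $C$. One continues it by its Taylor polynomials of degree $s-1$ at the endpoints and applies a cutoff.

\begin{lemma}[Rescaling]\label{lem:scale}
Let $f$ be computed by a $\Lambda$-stable KAN of depth $L$, where $\Lambda\ge1$ and the edges need not be splines. For some $a\ge c\Lambda^{-C}$, the function $af$ is a uniform limit of $B$-stable spline KANs on the same graph.
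\end{lemma}

\begin{proof}
Extend all edge functions to $\R$. Put $a_0=1$ and $a_l=c\,a_{l-1}^s/\Lambda$ with $c\le1$. In layer $l$ replace $g_e(t)$ by $a_lg_e(t/a_{l-1})$. The output becomes $a_Lf$, and the norms at each node sum to at most $Cc$. Now apply $Q_\nu$ to each edge and restrict to $[-B-1,B+1]$. By \eqref{eq:Q} the result is $B$-stable if $c$ is small, and it converges uniformly to $a_Lf$ as $\nu\to\infty$.
\end{proof}

\section{Theory of Incompressible KANs}

\subsection{Test Families}

We construct networks that correlate with independent noise at many points while remaining small on average.

\begin{definition}[Test Family]
Let $\mu_1,\dots,\mu_d$ be positive integers, $\gamma>0$ and $0<\kappa\le1$. A \textbf{test family} with resolutions $\mu_i$, amplitude $\gamma$ and quality $\kappa$ consists of:
\begin{itemize}
\item a set $P\subset\prod_i\mu_i^{-1}\Z$ with $|P|\ge\kappa\prod_i\mu_i$, whose boxes $R_q=q+\prod_i[0,\kappa/\mu_i]$, $q\in P$, lie in $\cX$;
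\item KANs $f_Z$, whose edges need not be splines, depending measurably on $Z\in\R^P$, with $f_{-Z}=-f_Z$.
\end{itemize}
For a standard Gaussian vector $Z$ we require
\[
\Ex f_Z(x)^2\le\gamma^2\quad(x\in\cX),\qquad
\Ex[Z_qf_Z(x)]\ge\kappa\gamma\quad(q\in P,\ x\in R_q).
\]
Bounds on the depth, edges and stability of a family apply to every $f_Z$.
\end{definition}

\begin{lemma}[Two-Layer Family]\label{lem:base}
Let $\mu\ge\mu'\ge1$ be integers and $M=(\mu')^{d-1}$. There is a $C\sqrt{\log(2\mu M)}$-stable test family of depth $2$ with at most $(d+1)M$ edges, resolutions $(\mu,\mu',\dots,\mu')$, amplitude $\gamma=\mu^{-s}M^{-1/2}$ and quality $c$.
\end{lemma}

\begin{proof}
Use coordinates $y_i=\mu_ix_i$, and let $P$ consist of the integer points $z$ with $0\le z_i<\mu_i$. Let $\eta$ range over the $M$ vectors with $\eta_1=1$ and $\eta_i\in\{0,1/\mu',\dots,(\mu'-1)/\mu'\}$ for $i\ge2$. Put $\varphi(t)=\int_1^2\cos(\omega t)\,d\omega$ and
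\[
h_\eta(t)=\sum_zZ_z\,\varphi(t-\eta\cdot z),\qquad
F_Z(x)=\frac1M\sum_\eta h_\eta(\eta\cdot y)=\sum_zZ_z\Phi(y-z).
\]
The kernel is
\[
\Phi(y)=\frac1M\sum_\eta\varphi(\eta\cdot y)
=\operatorname{Re}\int_1^2e^{\mathrm i\omega y_1}\prod_{i\ge2}A(\omega y_i)\,d\omega,\qquad
A(t)=\frac1{\mu'}\sum_{k=0}^{\mu'-1}e^{\mathrm ikt/\mu'}.
\]
We have $|A(t)|\le\min\{1,\pi/|t|\}$ for $|t|\le\pi\mu'$. Bessel's inequality for the sum over $z_1$ gives
\[
\Ex F_Z(x)^2\le2\pi\int_1^2\prod_{i\ge2}\sum_{z_i}|A(\omega(y_i-z_i))|^2\,d\omega\le C.
\]
If $y-z\in[0,1/(2d)]^d$, then $\Ex[Z_zF_Z(x)]=\Phi(y-z)\ge\cos1>\frac12$.

Bessel's inequality also shows that $h_\eta^{(k)}(t)$ is a centered Gaussian of variance at most $CM$ for $k\le s+1$. On a unit interval, $\sup|h|^b\le2^b\int(|h|^b+|h'|^b)$ for $b\ge1$. Apply this with $b=2\lceil\log(2\mu M)\rceil$ to $h=h_\eta^{(k)}$. Sum over $k\le s$, over $\eta$ and over the unit intervals in $[0,d\mu]$, and take expectations. This gives
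\[
\Ex\max_\eta\|h_\eta\|_{W^{s,\infty}[0,d\mu]}\le C\sqrt{M\log(2\mu M)}.
\]
Let $\mathcal A$ be the event that the maximum is at most $C_1\sqrt{M\log(2\mu M)}$. It is invariant under $Z\mapsto-Z$. For a large constant $C_1$, the inequalities of H\"older and Markov give
\[
|\Ex[Z_zF_Z(x)\mathbf 1_{\mathcal A^c}]|\le C\Pr(\mathcal A^c)^{1/4}\le\tfrac14.
\]
Hence $f_Z=c\gamma F_Z\mathbf 1_{\mathcal A}$ satisfies both moment conditions.

On $\mathcal A$, compute $f_Z$ with the $M$ hidden nodes $\eta\cdot y/\mu\in[0,d]$, whose incoming edges are linear with slopes at most $1$. The output edges are $t\mapsto c\gamma M^{-1}h_\eta(\mu t)$, each of norm at most $CM^{-1}\sqrt{\log(2\mu M)}$.
\end{proof}

\subsection{Adding a Layer}

A signal of size $1/\lambda$ can shift the phase of a wave of frequency $\lambda$ by a constant. The next lemma uses this to place independent copies of a test family on orthogonal waves.

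\begin{lemma}[Phase Modulation]\label{lem:mod}
Suppose a $\Lambda$-stable test family of depth $l\ge2$ has at most $E$ edges, quality $\kappa$, amplitude $1/\lambda\le1$ and resolutions $\mu_i\le C_0\lambda$. Then for some $M\asymp\lambda^d/\prod_i\mu_i$ with $M\ge1$, there is a $(\Lambda+C)$-stable test family of depth $l+1$ with at most $CME$ edges, resolutions $\mu_i'\asymp\lambda$, amplitude $\gamma'=\lambda^{-s}M^{-1/2}$ and quality $c$. Here the constants may also depend on $\kappa$ and $C_0$.
\end{lemma}

\begin{proof}
Put $b=\lceil2/\kappa\rceil$, $M_i=\lceil\lambda/\mu_i\rceil$, $\mu_i'=b\mu_iM_i$, $J=\prod_i\{0,\dots,M_i-1\}$ and $M=|J|$. The new points are $q^k=q+(k_i/\mu_i')_i$ for $q\in P$ and $k\in J$. They are distinct, and there are at least $\kappa b^{-d}\prod_i\mu_i'$ of them. For any new quality $\kappa'\le\kappa$, the box at $q^k$ lies in $R_q$.

For $j\in J$ define
\[
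\alpha_j(x)=2\pi b\sum_ij_i\mu_ix_i-\frac\pi4,\qquad\chi_j=\sqrt2\cos\alpha_j.
\]
Then $\chi_{jk}:=\chi_j(q^k)=(\cos+\sin)(2\pi\sum_ij_ik_i/M_i)$ does not depend on $q$. By orthogonality of characters, $M^{-1/2}(\chi_{jk})$ is an orthogonal matrix. Given independent standard Gaussians $Z'_{q,k}$, the vectors $Z^j\in\R^P$ with $Z^j_q=M^{-1/2}\sum_k\chi_{jk}Z'_{q,k}$ are therefore independent and standard Gaussian. With $\tau=\kappa^2/8$, set
\[
f'_{Z'}(x)=\frac{\lambda^{-s}}{2M}\sum_{j\in J}\chi_j(x)\sin\big(\tau\lambda f_{Z^j}(x)\big).
\]
This is odd in $Z'$. The summands are independent, centered and bounded by $\sqrt2$, so $\Ex f'_{Z'}(x)^2\le(\gamma')^2$. Substituting $Z'_{q,k}=M^{-1/2}\sum_j\chi_{jk}Z_q^j$ and using independence,
\[
\Ex[Z'_{q,k}f'_{Z'}(x)]=\frac{\gamma'}2\Big(\frac1M\sum_j\chi_{jk}\chi_j(x)\Big)\,\Ex\big[Z_q\sin(\tau\lambda f_Z(x))\big].
\]
The factor in parentheses equals $1$ at $q^k$, and its $i$th partial derivative is at most $4\pi\mu_i'$ in absolute value. It is thus at least $\frac12$ on the new box if $\kappa'\le1/(8\pi d)$. For the last factor, use $|t-\sin t|\le|t|^{3/2}$ and H\"older's inequality. On $R_q$ it is at least
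\[
\tau\kappa-(\Ex Z_q^4)^{1/4}\big(\Ex(\tau\lambda f_Z(x))^2\big)^{3/4}\ge\tau\kappa-3^{1/4}\tau^{3/2}\ge\tau\kappa/2.
\]
So a sufficiently small constant $\kappa'$ is a valid quality.

It remains to build the network. We have $\chi_j\sin t=2^{-1/2}[\sin(t+\alpha_j)+\sin(t-\alpha_j)]$. Carry the inputs forward on identity edges, and form the $2M$ nodes $f_{Z^j}\pm\alpha_j/(\tau\lambda)$ in layer $l$. The added affine edges have norm at most $C$, since $\mu_i'\le C\lambda$. Join each of these nodes to the output by $t\mapsto\lambda^{-s}\sin(\tau\lambda t)/(2\sqrt2M)$, which has norm at most $1/M$.
\end{proof}

\begin{lemma}[Families at Every Scale]\label{lem:all}
For $2\le l\le L$ and $n\ge G\ge1$ there is a $C\sqrt{\log 2n}$-stable test family of depth $l$ with at most $Cn/G$ edges, quality $c$, amplitude $D_l(n)$, and resolutions satisfying $\prod_i\mu_i\asymp n$ and $\mu_i\le C/D_l(n)$.
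\end{lemma}

\begin{proof}
It suffices to obtain amplitude $\asymp D_l(n)$, since the output can be multiplied by a constant. For $l=2$ use Lemma~\ref{lem:base} with $\mu=\lceil\max\{G,n^{1/d}\}\rceil$ and $\mu'=\lceil(n/\mu)^{1/(d-1)}\rceil\le\mu$, taking $\mu'=1$ if $d=1$. Then $M\asymp n/\mu\le n/G$, $\gamma\asymp D_2(n)$ and $\mu\le1/\gamma$.

For the step to $l+1$ use Lemma~\ref{lem:rec}(b). If $D_{l+1}(n)=D_2(n)$, append identity edges to the two-layer family. Otherwise take the family for $(l,m,G)$, whose amplitude is $1/\lambda=n^{-1/d}$, and apply Lemma~\ref{lem:mod}. We get $M\asymp n/m$, so in particular $m\le Cn$. The new family has at most $CMm/G\le Cn/G$ edges and amplitude $\gamma'\asymp\lambda^{-s}\sqrt{m/n}=D_{l+1}(n)$. Its resolutions are $\asymp\lambda\le1/\gamma'$.
\end{proof}

\subsection{The Information-Theoretic Bound}

\begin{theorem}[Incompressibility]\label{thm:lower}
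The lower bound of Theorem~\ref{thm:main} holds. It remains true if $\cN'$ may have any depth up to a fixed $L'$, with $C$ depending also on $L'$.
\end{theorem}

\begin{proof}
Take $n=K\log^2K$ and $G=\max\{1,C_1n/E\}$, where $C_1$ is the constant in the edge bound of Lemma~\ref{lem:all}. For $E\ge C_1$ we have $G\le n$. The lemma gives a family of depth $L$ with at most $E$ edges, $|P|\asymp n$, amplitude $\gamma=D_L(n)\in[n^{-s},1]$, quality $\kappa\ge c$ and stability $\Lambda\le C\sqrt{\log K}$. Put $\delta=\kappa\gamma/4$.

Consider all spline KANs with at most $K$ knots and depth at most $L'$ that are bounded by $\Lambda+1$ on $P$. Round their values on $P$ down to multiples of $\delta$, and call the resulting set of vectors $\mathcal V$. We claim that
\begin{equation}\label{eq:count}
\log|\mathcal V|\le CK\log K.
\end{equation}
There are $e^{O(K\log K)}$ choices of the graph and of the number of knots on each edge. Fix one, and regard the knots and polynomial coefficients as $U=O(K)$ real variables. We use the fact that $S\ge U$ polynomials of degree at most $\Delta$ in $U$ variables have at most $(8e\Delta S/U)^U$ sign vectors in $\{-,0,+\}^S$ \cite{warren,gj}.

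Suppose the parameter space is partitioned so that, on each part, the values on $P$ of all nodes in layer $l$ are polynomials of degree at most $(p+1)^l$. Refine each part by the signs of the differences between these values and the knots of the outgoing edges. There are at most $K|P|$ differences, so each part splits into $e^{O(K\log K)}$ parts, and the property now holds for layer $l+1$. At the output, refine once more by comparison with the $K^{O(1)}$ relevant multiples of $\delta$. The rounded vector is constant on each final part, which proves \eqref{eq:count}.

Suppose every $f_Z$ were within $\delta$ of some $K$-knot network. Since $|f_Z|\le\Lambda$, we could let $V=V(Z)$ be the first element of $\mathcal V$ within $2\delta$ of $f_Z$ on $P$. Then $\Ex Z_qV_q\ge\kappa\gamma/2$ and $\Ex V_q^2\le4\gamma^2$. For each fixed vector $a$ we have $\Ex\exp(t\langle Z,a\rangle-t^2|a|^2/2)=1$. Summing over $a\in\mathcal V$ and applying Jensen's inequality with $t=\kappa/(8\gamma)$ gives
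\[
\log|\mathcal V|\ge\Ex\big[t\langle Z,V\rangle-t^2|V|^2/2\big]\ge\kappa^2|P|/32\ge cK\log^2K.
\]
This contradicts \eqref{eq:count} for large $K$.

Hence some $f_Z$ is at distance at least $\delta$ from all $K$-knot networks. That set is closed under scalar multiplication, so Lemma~\ref{lem:scale} gives $\epsilon_L(K,E)\ge c\Lambda^{-C}D_L(n)$. Finally, $(n,G)$ agrees with $(K,K^\theta)$ up to powers of $\log K$, and Lemma~\ref{lem:rec}(c) completes the proof.
\end{proof}

The competitors entered the proof only through \eqref{eq:count}. The same lower bound therefore holds for any encoding of the network in $K$ bits.

\section{A Nearly Optimal Compression Algorithm}

Throughout this section $G\le N$ are powers of two, with $N\ge4$. The budgets $m,n\in[G,N]$ and the frequencies $\nu,\lambda\in[1,N]$ are also powers of two. We write $a\lesssim b$ for $a\le C(\log N)^Cb$.

We first modify the given network without changing it on $\cX$. Extend the first-layer edges from $[0,1]$ to $2$-periodic functions. Extend the other edges to $\R$, and multiply them by a cutoff that equals $1$ on $[-B,B]$ and vanishes outside $[-B-1,B+1]$. Delete zero edges and put $a_e=\|g_e\|_s$. Then $\sum_{e\to v}a_e\le C$, and by \eqref{eq:calc} every non-input node is a function on the torus $(\R/2\Z)^d$ with $\|v\|_s\le C$. All multivariate functions below live on this torus.

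\subsection{Error Propagation, Sampling and Correction}

We track errors in all the norms $[\cdot]_\nu$ of \eqref{eq:Q} at once. The first lemma shows that an edge transfers only a fraction $\nu^{1-s}$ of a smooth input error to frequency $\nu$.

\begin{lemma}[Error Propagation by Frequency]\label{lem:prop}
Let $\|g\|_s\le1$ and $\|u\|_s,\|\tilde u\|_s\lesssim1$, and put $b=u-\tilde u$. Then
\[
[g(u)-g(\tilde u)]_\nu\lesssim\min\big\{\nu^{-s},\ [b]_\nu+\nu^{1-s}\|b\|_0\big\}.
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:calc} and \eqref{eq:Q} with $j=s$. For $s=1$ the second follows from \eqref{eq:Q} with $j=0$. For $s\ge2$ write $g(u)-g(\tilde u)=bh$, where $h=\int_0^1g'(\tilde u+tb)\,dt$ has $\|h\|_{s-1}\lesssim1$. Decompose
\[
bh=b\,(h-Q_\nu h)+(b-Q_\nu b)\,Q_\nu h+Q_\nu b\cdot Q_\nu h.
\]
By \eqref{eq:Q}, the first two terms have uniform norms $\lesssim\nu^{1-s}\|b\|_0$ and $\lesssim[b]_\nu$. Also $\|Q_\nu h\|_s\lesssim\nu$, so \eqref{eq:calc} gives $\|Q_\nu b\cdot Q_\nu h\|_s\lesssim\nu^s[b]_\nu+\nu\|b\|_0$. Apply \eqref{eq:Q} with $j=0$ to the first two terms and with $j=s$ to the third.
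\end{proof}

\begin{lemma}[Sampling]\label{lem:sample}
Let $\xi$ be a random function with finitely many possible values, all satisfying $\|\xi\|_s\lesssim1$ and $[\xi]_\nu\le A_\nu$ for every $\nu$. Let $\bar\xi$ be the average of $M$ independent copies. There is a test, using $N^{O(1)}$ point values of each possible function, that $\bar\xi$ passes with probability at least $\frac12$ and that guarantees
\[
[\bar\xi-\Ex\xi]_\nu\lesssim A_\nu M^{-1/2}+N^{-s}\qquad\text{for every }\nu.
\]
\end{lemma}

\begin{proof}
The function $f-Q_\nu f$ is $C\|f\|_s$-Lipschitz, so its values on a grid of mesh $N^{-s}$ determine its uniform norm up to $CN^{-s}\|f\|_s$. The derivatives of $Q_\nu f$ are polynomials of bounded degree on each of $(2\nu)^d$ cells, so $O(1)$ values per cell determine $\|Q_\nu f\|_s$ up to a constant factor. Hence there are $N^{O(1)}$ linear functionals $\ell$, each a finite combination of point values, with
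\[
|\ell(f)|\le[f]_\nu\le C\max_\ell|\ell(f)|+CN^{-s}\|f\|_s.
\]
Test whether $|\ell(\bar\xi-\Ex\xi)|\le C\sqrt{(\log N)/M}\,\max_\xi|\ell(\xi)|$ for all $\nu$ and $\ell$. By Hoeffding's inequality and a union bound, this holds with probability at least $\frac12$.
\end{proof}

\begin{lemma}[Two-Layer Correction]\label{lem:corr}
For every continuous $w$ and every $\lambda$, there is a spline KAN $\mathcal C$ of depth $2$ with $\lesssim\lambda^d$ knots such that
\[
\|w-\mathcal C\|_0+\lambda^{-s}\|\mathcal C\|_s\lesssim[w]_\lambda.
\]
\end{lemma}

\begin{proof}
Let $f=Q_\lambda w$ and $H=\|f\|_s\le\lambda^s[w]_\lambda$. Then $\|w-Q_\lambda f\|_0\le C[w]_\lambda$. The spline spaces are nested, so expanding $Q_1f$ and each $(Q_\nu-Q_{\nu/2})f$ gives
\[
Q_\lambda f=\sum_{\nu\le\lambda}\sum_zc_{\nu,z}\prod_{i=1}^db_{\nu,z_i}(x_i),\qquad|c_{\nu,z}|\le CH\nu^{-s}.
\]
Here the $b_{\nu,z_i}$ are periodized B-splines, with values in $[0,1]$ and $O(1)$ knots per period. At level $\nu$ there are $(2\nu)^d$ products, and their supports have bounded overlap.

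Fix a smooth compactly supported $\psi$ with $\psi(t)=t^d$ on $[-d,d]$. The polarization identity reads
\[
\prod_ib_i=\frac1{2^dd!}\sum_{\sigma\in\{\pm1\}^d}\sigma_1\cdots\sigma_d\ \psi\Big(\sum_i\sigma_ib_i\Big).
\]
At level $\nu$ replace $\psi$ by $Q_{\lambda/\nu}\psi$, and call the resulting two-layer network $\mathcal C$. Each modified product still vanishes wherever some $b_i$ vanishes, since the terms with opposite $\sigma_i$ cancel. It differs from the true product by at most $C(\nu/\lambda)^s$. As a function of $\nu x$ it has bounded derivatives up to order $s$, so its $\|\cdot\|_s$ norm is at most $C\nu^s$.

By bounded overlap, each level contributes at most $CH\lambda^{-s}$ to the error and $CH$ to $\|\mathcal C\|_s$. It uses $O(\nu^d\cdot\lambda/\nu)=O(\lambda^d)$ knots. There are $O(\log N)$ levels.
\end{proof}

\subsection{Multilevel Compression for Multilayer KANs}

Put $g_{e,1}=0$ and $g_{e,n}=Q_ng_e$ for $n\ge2$. This spline has $O(n)$ knots, counted over one period in the first layer, and
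\begin{equation}\label{eq:edge}
\|g_e-g_{e,n}\|_0\le Ca_en^{-s},\qquad\|g_{e,n}\|_s\le Ca_e.
\end{equation}
Algorithm~\ref{alg} builds an approximation $v^{(n)}$ for every node $v$ and every budget $n$. Empty sums are zero.

\begin{algorithm}[ht]
\caption{Multilevel KAN Compression}\label{alg}
\begin{algorithmic}[1]
\Require A stable KAN of depth $L$, powers of two $G\le N$
\Ensure A spline KAN of depth $L$
\State For $v$ in layer $1$ and every $n$, set $v^{(n)}=\sum_{e\to v}g_{e,n}(u_e)$
\For{each node $v$ in layers $2,\dots,L$, in order}
\State Write $F_{e,m}=g_{e,m}(u_e^{(m)})$ and $\pi_e=a_e/\sum_{e'\to v}a_{e'}$ for $e\to v$
\State Set $v^{(G)}=\sum_{e\to v}F_{e,G}$
\For{$n=2G,4G,\dots,N$}
\For{$m=2G,4G,\dots,n$}
\State Let $\bar\xi_m$ average $n/m$ independent samples of $\xi_m=(F_{e,m}-F_{e,m/2})/\pi_e$, $e\sim\pi$
\State Resample until the test of Lemma~\ref{lem:sample} is passed
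\EndFor
\State Set $\hat v=v^{(G)}+\sum_m\bar\xi_m$, and let $\lambda$ be the least power of two with $\lambda^d\ge n$
\State Set $v^{(n)}=\hat v+\mathcal C$, with $\mathcal C$ given by Lemma~\ref{lem:corr} for $w=v-\hat v$
\EndFor
\EndFor
\State \Return the subnetwork that computes $v^{(N)}$ for the output node $v$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Accuracy]\label{lem:acc}
For every node $v$ in layer $l\ge1$ and all $n$ and $\nu$,
\[
\|v-v^{(n)}\|_0\lesssim D_l(n),\qquad[v-v^{(n)}]_\nu\lesssim n^{-1/2}W_l(\nu),\qquad\|v^{(n)}\|_s\lesssim1.
\]
\end{lemma}

\begin{proof}
Since $n\ge G$, inequality \eqref{eq:Q} shows that
\begin{equation}\label{eq:easy}
\|f\|_0\lesssim n^{-s}\ \text{ and }\ \|f\|_s\lesssim1\quad\Longrightarrow\quad[f]_\nu\lesssim\max\{n,\nu\}^{-s}\le n^{-1/2}W_1(\nu).
\end{equation}
If $l=1$ or $n=G$, then $v^{(n)}$ is obtained by replacing every edge $g_e$ by $g_{e,n}$. Using \eqref{eq:edge}, \eqref{eq:calc} and $\sum_{e\to v}a_e\le C$ in each layer gives $\|v-v^{(n)}\|_0\le Cn^{-s}\le CD_l(n)$ and $\|v^{(n)}\|_s\le C$. Now \eqref{eq:easy} settles these cases.

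Assume the lemma for layer $l$. Let $v$ lie in layer $l+1$ and let $n>G$. For $e\to v$ split
\[
g_e(u_e)-F_{e,m}=\big(g_e(u_e)-g_e(u_e^{(m)})\big)+(g_e-g_{e,m})(u_e^{(m)}).
\]
Apply Lemma~\ref{lem:prop} and the induction hypothesis to the first term. Apply \eqref{eq:edge}, \eqref{eq:calc} and \eqref{eq:easy} to the second. By the definition \eqref{eq:rec} of $W_{l+1}$,
\begin{equation}\label{eq:level}
[g_e(u_e)-F_{e,m}]_\nu\lesssim a_e\Big(\frac{W_l(\nu)}{\sqrt m}+\nu^{-s}\min\{1,\nu D_l(m)\}\Big)\lesssim a_e\frac{W_{l+1}(\nu)}{\sqrt m}.
\end{equation}
As $a_e/\pi_e\le C$, we get $[\xi_m]_\nu\lesssim m^{-1/2}W_{l+1}(\nu)$. Also $\|\xi_m\|_s\lesssim1$ by \eqref{eq:calc}. The expectations $\Ex\xi_m$ telescope, so
\[
w=v-\hat v=\sum_{e\to v}\big(g_e(u_e)-F_{e,n}\big)-\sum_m(\bar\xi_m-\Ex\xi_m).
\]
Use \eqref{eq:level} for the first sum and Lemma~\ref{lem:sample} with $M=n/m$ for the second. Since $N^{-s}\le n^{-1/2}W_1(\nu)$, we obtain
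\[
[w]_\nu\lesssim n^{-1/2}W_{l+1}(\nu)\quad\text{for every }\nu,\qquad\|w\|_s\lesssim1.
\]

The final error is $w-\mathcal C$. Lemma~\ref{lem:corr} gives
\[
\|w-\mathcal C\|_0\lesssim n^{-1/2}W_{l+1}(\lambda)\le D_{l+1}(n),\qquad
\|\mathcal C\|_s\lesssim\lambda^s[w]_\lambda\le C\|w\|_s\lesssim1.
\]
These prove the first and third claims. For $\nu\le\lambda$ the second claim follows from the uniform bound, because $W_{l+1}$ is nonincreasing. For $\nu>\lambda$,
\[
[w-\mathcal C]_\nu\lesssim[w]_\nu+(\lambda/\nu)^s[w]_\lambda\lesssim n^{-1/2}W_{l+1}(\nu),
\]
because $\nu^sW_{l+1}(\nu)$ is nondecreasing.
\end{proof}

\begin{theorem}[Compression Guarantee]\label{thm:upper}
The upper bound of Theorem~\ref{thm:main} holds. Algorithm~\ref{alg} attains it with an expected number of arithmetic operations polynomial in $K$ and the size of the input network.
\end{theorem}

\begin{proof}
Create one node for each pair $(v,n)$, in the same layer as $v$, and keep only the ancestors of the output. Carry the inputs forward on identity edges, so that each correction can occupy the two layers ending at its node. Merge parallel edges by adding their splines. The resulting network has depth $L$.

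Call an edge \emph{coarse} if it implements a term of some $v^{(G)}$, either at $(v,G)$ or inside $\hat v$ at $(v,n)$. Each original edge has $O(\log N)$ coarse copies. The coarse edges therefore carry $\lesssim EG$ knots, and they are all absent if $G=1$.

Let $k_l(n)$ be the largest number of other knots in the subnetwork feeding a node $(v,n)$ of layer $l$, apart from the $O(1)$ identity edges. Then $k_l(G)=0$ and $k_1(n)\le Cn$. Counting the correction and the sampled edges,
\[
k_{l+1}(n)\lesssim n+\sum_{m=2G,4G,\dots,n}\frac nm\big(m+k_l(m)+k_l(m/2)\big).
\]
By induction $k_L(N)\lesssim N$.

Let $G$ be the largest power of two not exceeding $\max\{1,N/E\}$. Then $G=1$ or $EG\le N$, so the network has $\lesssim N$ knots. Choosing $N\asymp K/(\log K)^{C}$ with $C$ large makes this at most $K$. The error is $\lesssim D_L(N)$ by Lemma~\ref{lem:acc}. Since $(N,G)$ agrees with $(K,K^\theta)$ up to powers of $\log K$, Lemma~\ref{lem:rec}(c) gives the bound.

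Every quasi-interpolant, test and correction is computed from polynomially many point values of networks of polynomial size. Each sampling step takes at most two trials in expectation.
\end{proof}

\subsection{Optimality Gap Analysis}

We record three consequences, omitting logarithmic factors.

\paragraph{The cost of error budgets.}
For $E\le K^{1-1/d}$, Theorem~\ref{thm:main} gives error $E^{s-1/2}K^{-s}$ at every depth. In this range, tolerance $\epsilon$ requires $E^{1-1/(2s)}\epsilon^{-1/s}$ knots in the worst case.

Compare a method in the style of \cite{zhang}, which gives the output edges tolerances summing to at most $\epsilon$ and fits each edge within its own tolerance. Take $M=\lfloor E/L\rfloor$ parallel paths of identity edges from $x_1$, each ending in the edge $\sin(kt)/(Mk^s)$, where $k=(3\epsilon)^{-1/s}$ and $\epsilon$ is small. Up to a constant factor, Lemma~\ref{lem:scale} turns this into an admissible input. At least half of the tolerances are at most $2\epsilon/M$. Each corresponding fit changes sign $\Omega(k)$ times and so has $\Omega(k)$ knots. Such a method therefore needs $\Omega(E\epsilon^{-1/s})$ knots in the worst case, and \eqref{eq:edge} shows that this many suffice. Its worst-case knot count exceeds the optimal one by the factor $E^{1/(2s)}$ in this range.

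\paragraph{Networks of unrestricted size.}
For $E\ge K$ the error is $K^{-\rho_L(0)}$, however large $E$ is. If $d<2s$, the exponent is $r_2$ at every depth. If $d\ge2s$, it is $r_L$, which decreases strictly with depth to
\[
r_\infty=\frac{d+2s+\sqrt{(d+2s)^2-8d}}{4d}.
\]
For cubic splines with $s=3$, depth beyond two makes compression harder exactly when there are at least six inputs.

\paragraph{Critical sizes.}
Let $d\ge2s$ and $j\ge2$. By Definition~\ref{def:rho}, $\rho_{j+1}(\theta)<\rho_j(\theta)$ exactly when $\theta<\theta_j/(2s-1)$. Thus depth $j+1$ becomes polynomially harder to compress than depth $j$ at the size
\[
E=K^{\,1-\theta_j/(2s-1)}.
\]
For Lipschitz edges ($s=1$, $d\ge2$), the intermediate plateaus shrink to points and $T$ preserves the line $r=(1+\theta)/2$. The whole law then reads $\min\{\sqrt E/K,\ K^{-r_L}\}$. In the plane, $r_L=(L+1)/(2L)$.

\section{Conclusion and Future Work}

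We have determined the worst-case error of KAN compression, up to logarithmic factors, as a function of the original size and the knot budget. One recursion governs both the incompressible networks and the algorithm, and its solution is an explicit staircase.

The theorem concerns worst-case values, and the algorithm need not be close to optimal on each individual network. The compression also changes the graph. Whether the gain of $\sqrt E$ can be obtained on the original graph at every depth remains open. So do the exact logarithmic factors and the behavior when $d$ or $L$ grows with $K$.

\end{document}
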